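\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newenvironment{proof}{\quad{\it Proof:\ }}{\hfill\IEEEQED\par}
\newenvironment{proof-of}[1]{\quad{\it Proof of #1:\ }}{\hfill\IEEEQED\par}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm j}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{trace}}

\title{Sharp Mean Square Error of Reduced Linear Noise Approximations for Two-Time-Scale Biochemical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

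\begin{document}
\maketitle

\begin{abstract}
The reduced Linear Noise Approximation (LNA) arises from the Chemical Master Equation (CME) through two successive limits: the volume tends to infinity, and then the time-scale ratio $\eps$ tends to zero. Sootla and Anderson bounded the mean square error of the second step by $O(\eps)$ on a fixed time interval. We compare the reduced model with the CME itself. We assume smooth propensities that are positive along the slow trajectory, a stoichiometry matrix of full row rank, a linearly stable fast equilibrium and a polynomial moment bound. Let $M$ be the copy number scale of the fast species. For each $k$ we construct a reduced LNA, the usual one if $k=1$, whose mean is accurate to $O(\eps+M^{-k})$ and whose fluctuations can be coupled to those of the CME with mean square error $O(\eps+M^{-2k})$. On a horizon $T$ this requires only $M\ge C_0\log((2+T)/\eps)$. The constants do not depend on $T$ if the slow trajectory tends to a linearly stable steady state. In general, neither the mean square rate nor the logarithmic condition can be improved in order. For fixed $T$ and $M^{-2k}=o(\eps)$ we also find the exact leading constant of the least time-integrated error, and show that no model with a drift of size $o(\eps^{-1/2})$ achieves a smaller one. The uniform bound and the optimal constant carry over to the comparison with the full order LNA.
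\end{abstract}

\section{Introduction - Models}
Reactions in a cell occur one at a time and at random. For a well mixed network with $N$ species and $R$ reactions, the vector $n$ of molecule numbers is a Markov chain whose law solves the \emph{Chemical Master Equation} (CME)
\begin{equation}\label{eq:cme}
\frac{\partial \mathbb P(n,t)}{\partial t}=\sum_{i=1}^R\big[\lambda_i(n-S_{\cdot i})\mathbb P(n-S_{\cdot i},t)-\lambda_i(n)\mathbb P(n,t)\big].
\end{equation}
Here $\lambda_i$ is the propensity of reaction $i$ and $S_{\cdot i}$ is the corresponding column of the stoichiometry matrix $S$. A common way to simplify \eqref{eq:cme} has two steps. The chain is replaced by a Gaussian process, the \emph{Linear Noise Approximation} (LNA), and then the short-lived species are eliminated.

The resulting model is due to Thomas, Grima and Straube~\cite{TGS}. Sootla and Anderson~\cite[Theorem~1]{SA} proved that its mean square distance from the full order LNA is $O(\eps)$ on a fixed interval, where $\eps$ is the ratio of the time scales. Herath and Del Vecchio~\cite{HD16,HD18} obtained $O(\eps)$ bounds for the first two moments of an LNA with slow and fast reactions. Eilertsen and Stroberg~\cite{ES23,ES26} studied the reduction geometrically, and drew conclusions about the CME for first-order networks, where the LNA gives these moments exactly. In all of this work the reference model is the LNA. Short-lived species are often scarce, however, and it is for scarce species that the first step is doubtful.

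The probability literature works with the chain directly. Kang, Kurtz and Popovic~\cite{KKP} and Enger and Pfaffelhuber~\cite{EP} proved multiscale central limit theorems, which assert convergence in distribution. For a single time scale, Kurtz~\cite{K78} gave a coupling with an error rate, and Prodhomme~\cite{Pro} treated very long horizons near a stable equilibrium. The constants in these couplings depend on the network, and so on $\eps$.

\emph{Contributions.} Under assumptions (A1)--(A4) below, we strengthen the theorem of~\cite{SA} in three ways.
\begin{enumerate}
\item The reference model is the CME. If the fast species have copy numbers of order $M\ge C_0\log((2+T)/\eps)$, the usual reduced LNA has mean square error $O(\eps+M^{-2})$ on $[0,T]$ under a suitable coupling. Corrected coefficients give $O(\eps+M^{-2k})$ with no extra states. The rate $O(\eps)$ is therefore available as soon as $M$ exceeds any fixed positive power of $1/\eps$.
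\item If the slow trajectory tends to a linearly stable steady state, the constants do not depend on $T$. The admissible horizon is then exponential in $M$, and it is infinite for the LNA.
\item For fixed $T$ and $M^{-2k}=o(\eps)$, the least time-integrated error over all couplings is $\eps\int_0^T\kappa(t)dt+o(\eps)$, with an explicit $\kappa$. No model with drift $o(\eps^{-1/2})$ in $L^2$ has a smaller leading constant, whatever its dimension.
\end{enumerate}

The proofs build on several existing ideas. Correctors are used as in~\cite{KKP}, and their expansion in $1/M$ is akin to the system size corrections of~\cite{Grima}. Concentration is derived from a contractive coupling, following Barbour and co-authors~\cite{BLX,BBL}. The noise is handled by a mean square estimate of Koml\'os--Major--Tusn\'ady type~\cite{KMT}, which we prove by transport along a Gaussian interpolation, in the spirit of~\cite{LNP,Bonis}. The formula for $\kappa$ is a local, matrix-valued analogue of the distance between stationary Gaussian processes in~\cite{GNS}.

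\textbf{\emph{Organisation.}} Section~\ref{s:prel} fixes the scaling and the assumptions. Section~\ref{s:aver} constructs the reduced models and bounds their error, and Section~\ref{s:opt} computes the optimal constant. The examples in Section~\ref{s:ex} establish sharpness. Auxiliary results are proved in two appendices.

\textbf{\emph{Notation.}} We write $A^*$ for the conjugate transpose, $|\cdot|$ for the Euclidean and induced norms, $|\cdot|_F$ for the Frobenius norm, and $\jj=\sqrt{-1}$. The Jacobian with respect to $x_l$ is $\partial_l$. For a random variable $Y$ and a process $e$, put
\[
\widetilde Y=Y-\E Y,\qquad \|Y\|_p=(\E|Y|^p)^{1/p},\qquad [e]_p=\sup_{|t-s|\le1}\|e(t)-e(s)\|_p .
\]
The constants $C,c>0$ may change between lines and do not depend on $\eps$ or $M$. A \emph{coupling} is a construction on a common probability space, which we enlarge whenever necessary.

\section{Preliminaries}\label{s:prel}
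\subsection{Networks with Two Time Scales}
Split $n=(n_1,n_2)$ into $N_1$ slow and $N_2$ fast species. Let $S_1,S_2$ be the corresponding row blocks of $S$, with columns $S_{1i},S_{2i}$. For a volume $\Omega$ we use the scaling
\begin{equation}\label{eq:scaling}
M=\eps\Omega,\quad \mu=1/M,\quad X_1=n_1/\Omega,\quad X_2=n_2/M,\quad \lambda_i=\Omega\hat f_i(X,\eps,\mu).
\end{equation}
An enzyme acting on an abundant substrate is the standard instance. The last two arguments of $\hat f$ allow for mass action factors such as $x_2(x_2-\mu)$ and for the elimination of conserved quantities. The exact fluctuations are
\[
\eta_1=\sqrt\Omega\,(X_1-\E X_1),\qquad \eta_2=\sqrt M\,(X_2-\E X_2).
\]
Put $f=\hat f(\cdot,0,0)$, $g_l=S_lf$, $A_{ll'}=\partial_{l'}g_l$, $B_l=S_l\diag\sqrt f$, and
\[
K=A_{12}A_{22}^{-1},\qquad A_r=A_{11}-KA_{21},\qquad B_r=B_1-KB_2 .
\]

\textbf{(A1)} The function $\hat f$ is $C^\infty$ on $\mathcal O\times(-1,1)^2$, with $\mathcal O\subset\R^N$ open. On an open set $\mathcal U\subset\R^{N_1}$ there is a smooth function $h$, with graph in $\mathcal O$, such that $g_2(x_1,h(x_1))=0$ and $A_{22}(x_1,h(x_1))$ is Hurwitz.

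Let $\varphi_\tau$ be the flow of $x_1'=0$, $x_2'=g_2(x)$. Let $\cB$ be the open set of $x\in\mathcal O$ such that $x_1\in\mathcal U$ and $\varphi_\tau(x)\to(x_1,h(x_1))$.

\textbf{(A2)} The initial state $n(0)$ is deterministic and within a bounded distance of $(\Omega x_1^0,Mx_2^0)$, for a fixed $x^0\in\cB$. The solution of
\begin{equation}\label{eq:z}
\dot z=g_1(z,h(z)),\qquad z(0)=x_1^0,
\end{equation}
stays in $\mathcal U$ on an interval $\cI$. Either $\cI=[0,T_0]$, or $\cI=[0,\infty)$ and $z(t)$ tends to a point $z_\infty\in\mathcal U$ for which $A_r(z_\infty,h(z_\infty))$ is Hurwitz.

We call $x^s(t)=(z(t),h(z(t)))$ the slow trajectory. Matrices written as $A_r(t)$, $K(t)$ and so on are evaluated on it.

\textbf{(A3)} The matrix $S$ has full row rank, and every $f_i$ is positive on the closure of the slow trajectory.

\textbf{(A4)} The chain does not explode, and $\E|X_1(t)|^4\le C(\Omega(1+t))^{p_0}$ on $\cI$ for some $p_0\ge0$.

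The rank condition says that conservation laws have been eliminated. Positivity makes $\sqrt f$ locally Lipschitz, a property on which the proof in~\cite{SA} also relies (see~\cite{HD16}). Assumption (A4) serves only to discard very unlikely excursions, and it always holds for a chain stopped on leaving a bounded set. The fast subsystem may have other attractors, or absorbing states.

\subsection{Time-Scale Separation for the LNA}\label{ss:lna}
Fix $\eps$ and let $M\to\infty$. By Kurtz's limit theorems~\cite[Ch.~11]{EK}, on bounded intervals $X$ tends to $x$, and $(\sqrt\Omega(X_1-x_1),\sqrt M(X_2-x_2))$ converges in law to $\eta^\infty$, where $x(0)=x^0$, $\eta^\infty(0)=0$ and
\begin{equation}\label{eq:lna}
\begin{aligned}
\dot x_1&=g_1(x),& d\eta^\infty_1&=(A_{11}\eta_1^\infty+\eps^{-1/2}A_{12}\eta_2^\infty)dt+B_1dw,\\
\eps\dot x_2&=g_2(x),& d\eta^\infty_2&=(\eps^{-1/2}A_{21}\eta_1^\infty+\eps^{-1}A_{22}\eta_2^\infty)dt+\eps^{-1/2}B_2dw .
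\end{aligned}
\end{equation}
Here $w$ is a Wiener process, and in \eqref{eq:lna} the coefficients are formed from $\hat f(x(t),\eps,0)$. Jointly, the compensated reaction counts divided by $\sqrt\Omega$ converge to $\int\diag(\hat f(x,\eps,0))^{1/2}dw$.

System \eqref{eq:lna} is the full order model of~\cite{SA,TGS}. Its reduction consists of \eqref{eq:z} and
\begin{equation}\label{eq:red}
d\xi=A_r(t)\xi\,dt+B_r(t)dw,\qquad \xi(0)=0 .
\end{equation}
The theorem of~\cite{SA} states that, for fixed $T$ and under the hypotheses of Tikhonov's theorem,
\begin{equation}\label{eq:SA}
\sup_{t\le T}|z-x_1|=O(\eps),\qquad \sup_{t\le T}\E|\xi-\eta_1^\infty|^2=O(\eps).
\end{equation}

\section{Averaging of the Chemical Master Equation}\label{s:aver}
\subsection{A Family of Reduced Order Models}
Fix an integer $k\ge1$ and put $\rho=\eps+\mu^k$. The generator of $X$ is $\eps^{-1}\cL$, where
\[
\cL\phi=\sum_i\hat f_i\nabla_i\phi,\qquad
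\nabla_i\phi(x)=\mu^{-1}\big[\phi(x_1+\eps\mu S_{1i},x_2+\mu S_{2i})-\phi(x)\big].
\]
If $\phi$ is smooth, these expressions are smooth in $(x,\eps,\mu)$, also at $\mu=0$. At $\eps=\mu=0$ we have $\cL\phi=(\partial_2\phi)g_2$.

Let $\psi(x,\eps,\mu)$ be smooth near $\cB\times\{(0,0)\}$. For $l=0,\dots,k-1$ in turn, let $\psi_l(x)$ be the Taylor coefficient of $\mu^l$ in $\psi+\sum_{l'<l}\mu^{l'}\cL u_{l'}$ at $\eps=0$, and set
\begin{equation}\label{eq:ul}
u_l(x)=\int_0^\infty\big[\psi_l(\varphi_\tau(x))-\psi_l(x_1,h(x_1))\big]d\tau .
\end{equation}
The \emph{corrector} and the \emph{average} of $\psi$ are
\[
u^\psi=\sum_{l<k}\mu^lu_l,\qquad \langle\psi\rangle(x_1)=\sum_{l<k}\mu^l\psi_l(x_1,h(x_1)).
\]

\begin{lem}\label{lem:aver}
The functions $u_l$ are smooth on $\cB$, and $\psi+\cL u^\psi=\langle\psi\rangle+r^\psi$, where $r^\psi$ and its first derivatives in $x$ are $O(\rho)$ on compact subsets of $\cB$.
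\end{lem}
\begin{proof}
Write $\varphi_\tau(x)=(x_1,h(x_1)+e)$. Then $e'=\check g(x_1,e)$, where $\check g(x_1,e)=g_2(x_1,h(x_1)+e)$ vanishes at $e=0$. By (A1), $e$ decays exponentially, locally uniformly in $x$. Each $x$-derivative of $e$ solves a linear equation whose matrix tends exponentially to a Hurwitz matrix. Every forcing term in that equation either contains a lower derivative of $e$, or is an $x_1$-derivative of $\check g$ and hence $O(|e|)$. By induction all derivatives decay exponentially, so \eqref{eq:ul} is smooth. Differentiating along the flow gives
\begin{equation}\label{eq:coh}
\psi_l+(\partial_2u_l)g_2=\psi_l(x_1,h(x_1)).
\end{equation}
The left side is the coefficient of $\mu^l$ in $\psi+\cL u^\psi$ at $\eps=0$. Taylor's theorem completes the proof.
\end{proof}

From now on $u$ and $r$ are the corrector and the remainder of $\psi=S_1\hat f$, and $u_0$ is the leading term of $u$. Define
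\[
G=\langle S_1\hat f\rangle,\qquad
\beta_i=\begin{pmatrix}S_{1i}+\nabla_iu\\ S_{2i}\end{pmatrix},\qquad
a=\sum_i\hat f_i\beta_i\beta_i^*,\qquad D=\langle a\rangle .
\]
The $k$th reduced order model is
\begin{equation}\label{eq:model}
\dot z_k=G(z_k),\quad z_k(0)=x_1^0,\qquad d\xi_k=A_k(t)\xi_k\,dt+\sigma_1(t)dw,\quad \xi_k(0)=0 .
\end{equation}
Here $A_k=\partial_1G(z_k)$, the matrices $\sigma_1,\sigma_2$ are the row blocks of $\sigma=D(z_k)^{1/2}$, and $w$ is an $N$-dimensional Wiener process. Both $z_k$ and $\xi_k$ have dimension $N_1$.

Differentiating \eqref{eq:coh} in $x_2$ gives $\partial_2u_0=-K$ on the graph of $h$. Hence, at $\mu=0$,
\begin{equation}\label{eq:lead}
G=g_1(\cdot,h(\cdot)),\qquad \partial_1G=A_r,\qquad D=\begin{pmatrix}B_r\\B_2\end{pmatrix}\begin{pmatrix}B_r\\B_2\end{pmatrix}^*.
\end{equation}
For $k=1$ the model \eqref{eq:model} therefore has the same law as \eqref{eq:z}, \eqref{eq:red}. By (A3) the last matrix in \eqref{eq:lead} is uniformly positive definite along the slow trajectory. Lemma~\ref{lem:lin} and a continuation argument give $|z_k-z|\le C\mu$ on $\cI$ for small $\mu$. Thus \eqref{eq:model} is well defined, $A_k=A_r+O(\mu)$, and $\sigma$, $\sigma^{-1}$ and $\dot\sigma$ are bounded.

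\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and fix $k\ge1$. There are $\eps_0,C_0,C>0$ with the following property. If $0<\eps\le\eps_0$, $T\in\cI$ and
\begin{equation}\label{eq:cond}
M\ge C_0\log\frac{2+T}{\eps},
\end{equation}
then the chain $X$ and the model \eqref{eq:model} can be coupled so that
\[
\sup_{0\le t\le T}|z_k-\E X_1|\le C(\eps+M^{-k}),\qquad
\sup_{0\le t\le T}\E|\xi_k-\eta_1|^2\le C(\eps+M^{-2k}).
\]
The constants do not depend on $T\in\cI$.
\end{theorem}

As in \eqref{eq:SA}, the mean and the fluctuations about the mean are estimated separately. Since the CME contains no Wiener process, one has to be constructed. We first localise the chain, and then prove two lemmas.

\subsection{Localisation}\label{ss:loc}
If $\cI$ is bounded, rescale time so that $\cI=[0,1]$. In either case we may take $T$ to be a positive integer. By \eqref{eq:cond}, $\mu$ is small when $\eps$ is. No constant in this section or in the appendices depends on $T$.

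The reference path is
\[
\bar x(t)=x^s(t)+\varphi_{t/\eps}(x^0)-x^s(0),\qquad\text{so that}\quad |\bar x(t)-x^s(t)|\le Ce^{-c_0t/\eps}
\]
for some $c_0>0$. The \emph{$\vartheta$-tube} is the region $|x-\bar x(t)|<\vartheta$. Fix a compact neighbourhood $\cD\subset\cB$ of the closures of the slow trajectory and of the orbit $\{\varphi_\tau(x^0):\tau\ge0\}$. We freeze the chain when it leaves $\cD$, so that its rates become $\Omega\hat f_i1_{\cD}$. A \emph{state} will mean a state reachable from $X(0)$. Fixed smooth cut-offs extend all the functions above from a neighbourhood of $\cD$ to the whole space.

Let $P(t)$ solve $A_{22}(t)^*P+PA_{22}(t)=-I$. By compactness and \eqref{eq:lead}, we can fix $\theta$ small and $L$ large so that the following holds for small $\eps$. The $2\theta$-tube lies in $\cD$, and at its points with $t\ge L\eps$,
\begin{equation}\label{eq:tube}
\hat f_i\ge c,\qquad J^*P+PJ\preceq-\tfrac12I\ \text{ for }J\in\{A_{22}(x),S_2\partial_2\hat f\},\qquad |\sigma^{-1}a\sigma^{-1}-I|\le\tfrac1{12}.
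\end{equation}
Below, $C_1$ denotes constants that do not depend on $\theta$ or $L$. We also take $\theta$ so small that the terms with a factor $C_1\theta$ can be absorbed.

Apply Lemma~\ref{lem:exit} with $\vartheta=\theta$ to obtain a radius $\theta'$, and apply it again with $\vartheta=\theta'/2$. Each of the following events then has probability at most $C(T/\eps)e^{-cM}$:
\begin{itemize}
\item a copy of the chain started in the $\theta'$-tube leaves the $\theta$-tube by time $T$;
\item the chain $X$ leaves the $\theta'/2$-tube by time $T$.
\end{itemize}
For large $C_0$ this probability is at most $C(T\Omega)^{-p_0-4}$, and we call these events \emph{rare}. A bounded variable supported on a rare event is $O(1/\Omega)$ in $L^4$. By (A4) and H\"older's inequality, freezing changes $X_1(t)$ by $O(1/\Omega)$ in $L^2$. It therefore changes $\eta_1(t)$ by $O(\sqrt{\eps\mu})=o(\sqrt\eps)$, which affects none of our results. In the proofs, $X$ denotes the frozen chain.

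Let $\cN_i$ count the firings of reaction $i$, and put
\[
\hat w_i=\Omega^{-1/2}\Big(\cN_i-\Omega\int_0^\cdot\hat f_i1_{\cD}\,dv\Big),\qquad
m=\begin{pmatrix}m_1\\m_2\end{pmatrix}=\sum_i\int_0^\cdot\beta_i(X(v-))\,d\hat w_i(v).
\]
The martingale $m$ has jumps $O(\Omega^{-1/2})$ and predictable covariation $\int a1_\cD\,dv$. In particular $[m]_4\le C$. Dynkin's formula and Lemma~\ref{lem:aver} give
\begin{equation}\label{eq:nf}
X_1(t)+\eps u(X(t))=X_1(0)+\eps u(X(0))+\int_0^t\big[G(X_1)+r(X)\big]1_\cD\,dv+\Omega^{-1/2}m_1(t).
\end{equation}

\subsection{Error Bounds}
After multiplication by $\sqrt\Omega$, the remainder in \eqref{eq:nf} need not be small. The next lemma shows that its centred part is small.

\begin{lem}\label{lem:conc}
Let $\psi(v,x)$ be continuous, and $1$-Lipschitz in $x$. For $0\le s\le t\le T$ with $t-s\le1$,
\begin{gather}
\|\eta_1(t)\|_4+\|\eta_2(t)\|_4\le C,\qquad
\Big\|\int_s^t\widetilde{\psi(v,X(v))}\,dv\Big\|_4\le C\sqrt{(t-s)/\Omega},\label{eq:conc}\\
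|\E X(t)-\bar x(t)|\le C(\eps+\mu),\qquad |\E X_1(t)-z_k(t)|\le C\rho.\label{eq:mean}
\end{gather}
\end{lem}
\begin{proof}
Put $\alpha=\sup_{t\le T}\|\widetilde X_1\|_4$, $\alpha'=\sup_{t\le T}\|\widetilde X\|_4$ and $\Lambda=\alpha+\eps\alpha'+\Omega^{-1/2}$. Let $\Psi$ be either $X(t)$, in which case we set $s=t$, or $\int_s^t\psi(v,X(v))dv$. In the second case, subtracting $\psi(v,x^0)$ makes the integrand bounded. The claim is then trivial for $t-s<1/\Omega$, so we assume $t-s\ge1/\Omega$. Let $s_0=\max(s-1,0)$, and let $\mathcal F_v$ be the filtration of $X$.

On $[s_0,t]$, the martingale $\E[\Psi|\mathcal F_v]$ is a sum of integrals against the compensated reaction counts. The $i$th integrand is the change in the conditional expectation caused by a firing of reaction $i$ at time $v$. Until $X$ leaves the $\theta'/2$-tube, Lemma~\ref{lem:lip} bounds it by $C\Xi(v)/\Omega$. In the two cases,
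\[
\Xi(v)=q_\eps(t-v)\qquad\text{and}\qquad \Xi(v)=\int_{\max(s,v)}^tq_\eps(v'-v)dv',\qquad\text{where } q_\eps(v)=1+\eps^{-1}e^{-cv/\eps}.
\]
The total jump rate is $O(\Omega)$. Stopping at the rare exit and using the Burkholder--Rosenthal inequality, we get
\[
\|\Psi-\E[\Psi|\mathcal F_{s_0}]\|_4\le C\big(\Omega^{-1/2}|\Xi|_{L^2}+\Omega^{-3/4}|\Xi|_{L^4}+\Omega^{-1}\big).
\]
In the first case this is $O(\sqrt\mu)$. In the second it is $O(\sqrt{(t-s)/\Omega})$, because Young's inequality gives $|\Xi|_{L^p}\le C(t-s)^{1/p}$.

If $s_0=0$, then $\E[\Psi|\mathcal F_{s_0}]$ is constant. Otherwise it is a function of $X(s_0)$, and only the values $q_\eps(v)\le C$ with $v\ge1$ are involved. By Lemma~\ref{lem:lip}, this function is Lipschitz on the $\theta'$-tube for the norm $|y_1|+\eps|y_2|$, with constant $C$ in the first case and $C(t-s)$ in the second. Comparing $X(s_0)$ with an independent copy yields
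\begin{equation}\label{eq:boot}
\alpha'\le C(\sqrt\mu+\Lambda),\qquad \Big\|\int_s^t\widetilde{\psi(v,X(v))}\,dv\Big\|_4\le C\sqrt{t-s}\,\Lambda .
\end{equation}

Now centre \eqref{eq:nf} and write it as $\widetilde X_1=\int_0^\cdot A_r\widetilde X_1dv+e$. In the $\theta$-tube, the map $x_1\mapsto G(x_1)-A_r(v)x_1$ has Lipschitz constant at most $C_1(\theta+\mu)$. Applying \eqref{eq:boot} to $r/\rho$, we obtain
\[
[e]_4\le C_1(\theta+\mu)\alpha+C(\rho\Lambda+\eps\alpha'+\Omega^{-1/2}).
\]
By Lemma~\ref{lem:lin} and the choice of $\theta$, it follows that $\alpha\le C(\rho\Lambda+\eps\alpha'+\Omega^{-1/2})$. Since $\eps\sqrt\mu\le\Omega^{-1/2}$, \eqref{eq:boot} then gives $\Lambda\le C\Omega^{-1/2}+C\rho\Lambda$. Hence $\Lambda\le C\Omega^{-1/2}$, and \eqref{eq:conc} follows.

By \eqref{eq:conc} and Taylor's theorem, $\E[\hat f1_\cD]=f(\E X)+O(\eps+\mu)$. Lemma~\ref{lem:rob} with $Y=\E X$ gives the first bound in \eqref{eq:mean}. In particular $y=\E X_1-z_k$ is $O(\eps+\mu)$. Also $\E G(X_1)=G(\E X_1)+O(1/\Omega)$. The expectation of \eqref{eq:nf} therefore reads $y=\int_0^\cdot A_ky\,dv+e$, with $|e(0)|+[e]_2\le C\rho+C(\eps+\mu)\sup|y|$. Lemma~\ref{lem:lin} gives the second bound.
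\end{proof}

\begin{lem}\label{lem:noise}
Fix $L'\ge L$ and put $\gamma=e^{-c_0L'}$. For sufficiently small $\eps$ there is a Wiener process $w$, independent of $m(L'\eps)$, such that for $L'\eps\le s\le t\le\min(s+1,T)$,
\[
\Big\|m(t)-m(s)-\int_s^t\sigma\,dw\Big\|_2\le C\Big(\sqrt{\gamma\eps}+\rho+\sqrt{\eps\mu}\,\log\frac1{\gamma\eps}\Big).
\]
The constant $C$ does not depend on $L'$.
\end{lem}
\begin{proof}
Let $\tau$ be the exit time from the $\theta$-tube, and let $E=(L'\eps,\tau]$. Let $m'$ be an independent martingale whose coordinates independently jump by $\pm\Omega^{-1/2}$, each sign at rate $\Omega/2$. Set
\[
\check m=\int_0^\cdot1_E\,\sigma^{-1}dm+\int_0^\cdot1_{E^c}\,dm' .
\]
We use the filtration that at time $t$ contains $X$ up to $\max(t,L'\eps)$ and $m'$ up to $t$. The predictable covariation of $\check m$ is $tI+Q(t)$, where
\[
\dot Q=1_E\,\sigma^{-1}\big(a(X)-D(z_k)\big)\sigma^{-1}.
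\]
By \eqref{eq:tube}, $|\dot Q|\le1/12$.

Let $s,t$ be as in the statement. Dropping $1_E$ changes $Q(t)-Q(s)$ by $O((t-s)/\Omega)$ in $L^2$. The centred part of what remains is bounded by \eqref{eq:conc}. For the mean, Lemma~\ref{lem:aver} with $\psi=a$, Dynkin's formula and Lemma~\ref{lem:conc} give
\[
\int_s^t\E[a(X)-D(z_k)]dv=\eps\,\E\big[u^a(X(s))-u^a(X(t))\big]+O(\rho(t-s)).
\]
If $\eps+\mu\le\gamma$, Lemma~\ref{lem:conc} also gives $\E u^a(X(v))=u^a(x^s(v))+O(\gamma)$ for $v\ge L'\eps$. The right side is therefore $O(\gamma\eps+\rho(t-s))$. An integration by parts inserts the two factors $\sigma^{-1}$ and preserves this bound. Since $Q$ vanishes before $L'\eps$, we have
\[
\sup_{|t-s|\le\ell}\|Q(t)-Q(s)\|_2\le C\big(\sqrt{\ell/\Omega}+\rho\ell+\gamma\eps\big),\qquad \ell\le1 .
\]

Apply Lemma~\ref{lem:coup} with $\ell_0\in(\gamma\eps/2,\gamma\eps]$, $\delta=C\sqrt{\eps\mu}$ and $\zeta=m(L'\eps)$. The condition $\delta\le\sqrt{\ell_0}$ holds for small $\mu$. We find that $[\check m-w]_2$ obeys the asserted bound. By integration by parts, so does $\int_s^t\sigma\,d(\check m-w)$. Finally, $\int_s^t\sigma\,d\check m$ differs from $m(t)-m(s)$ by at most $C\,\mathbb P(\tau\le T)^{1/2}$ in $L^2$.
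\end{proof}

\begin{proof-of}{Theorem~\ref{thm:main}}
The first estimate is contained in \eqref{eq:mean}. For the second, centre \eqref{eq:nf} and multiply by $\sqrt\Omega$. By Lemma~\ref{lem:conc} and Taylor's theorem,
\[
\big\|\sqrt\Omega\,\widetilde{G(X_1)}-A_k\eta_1\big\|_2\le C(\rho+\Omega^{-1/2}),\qquad
\Big[\sqrt\Omega\int_0^\cdot\widetilde{r(X)}\,dv\Big]_2\le C\rho .
\]
With $\upsilon=\sqrt M\,\widetilde{u(X)}$, it follows that
\begin{equation}\label{eq:eta}
\eta_1=\int_0^\cdot A_k\eta_1dv+m_1-\sqrt\eps\,\upsilon+e,\qquad
\|\upsilon\|_2\le C,\quad e(0)=0,\quad [e]_2\le C(\rho+\sqrt{\eps\mu}).
\end{equation}
Drive \eqref{eq:model} by the Wiener process of Lemma~\ref{lem:noise} with $L'=L$. On $[0,L\eps]$, both $m_1$ and $\int\sigma_1dw$ are $O(\sqrt\eps)$ in $L^2$. Subtracting \eqref{eq:model} from \eqref{eq:eta} and using Lemma~\ref{lem:lin}, we get
\[
\sup_{t\le T}\E|\xi_k-\eta_1|^2\le C\big(\eps+\mu^{2k}+\eps\mu\log^2(1/\eps)\big).
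\]
If $\mu\log^2(1/\eps)\le1$, the last term is at most $\eps$. Otherwise $\mu^{2k}\ge\log^{-4k}(1/\eps)\ge c\,\eps\log^2(1/\eps)$, and the last term is at most $C\mu^{2k}$.
\end{proof-of}

\section{Optimality of the Reduced Order Model}\label{s:opt}
We now determine the constant in front of $\eps$. For Hermitian matrices $\Sigma,\Sigma'\succeq0$, the Bures distance is defined by
\[
d_B^2(\Sigma,\Sigma')=\tr\big(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big).
\]
For complex matrices $F,F'$ of the same size and complex random vectors $Y,Y'$,
\begin{equation}\label{eq:bures}
d_B(FF^*,F'F'^*)=\min_{U\text{ unitary}}|F-F'U|_F,\qquad d_B(\E YY^*,\E Y'Y'^*)\le\|Y-Y'\|_2 .
\end{equation}
The identity follows from the singular value decomposition of $F'^*F$ (cf.~\cite{BJL}). The inequality follows from the identity by expanding $Y$ and $Y'$ in an orthonormal basis of the span of their components.

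With all matrices evaluated at $x^s(t)$, put
\[
H_t(s)=B_1+A_{12}(sI-A_{22})^{-1}B_2,\qquad
\kappa(t)=\frac1{2\pi}\int_\R d_B^2\big(H_t(\jj\nu)H_t(\jj\nu)^*,\,B_rB_r^*\big)\frac{d\nu}{\nu^2}.
\]
Note that $H_t(s)=B_r+sK(sI-A_{22})^{-1}B_2$. By \eqref{eq:bures} the integrand is at most $C/(1+\nu^2)$, so $\kappa$ is finite and continuous. It is positive unless $H_t(\jj\nu)H_t(\jj\nu)^*$ is independent of $\nu$.

\begin{theorem}\label{thm:opt}
Assume (A1)--(A4), fix $k$ and $0<T\in\cI$, and let $\eps\to0$ along a sequence on which \eqref{eq:cond} holds.

(i) Let $\xi=\xi(0)+\int_0^\cdot b\,dv+\cM$ be a process, depending on $\eps$ and $M$, that is coupled to $X$ in any way. Suppose that $\cM$ is a square integrable martingale in some filtration and that $\eps\int_0^T\E|b|^2dt\to0$. Then
\[
\liminf\ \eps^{-1}\int_0^T\E|\xi-\eta_1|^2dt\ \ge\ \int_0^T\kappa(t)\,dt .
\]

(ii) If $M^{-2k}=o(\eps)$, there are couplings of $X$ and \eqref{eq:model} for which
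\[
\lim\ \eps^{-1}\int_0^T\E|\xi_k-\eta_1|^2dt\ =\ \int_0^T\kappa(t)\,dt .
\]
\end{theorem}

Part (i) allows nonlinear and non-Markovian models with any number of hidden states. Some restriction on the drift is needed, since $\eta_1$ itself has a drift of size $O(\eps^{-1/2})$.

Both parts use a linearisation on the fast time scale. Put $\ell=\eps(\eps+\mu)^{-1/2}$, so that $\ell\le\sqrt\eps$ and $\ell/\eps\to\infty$. Fix $t\in(0,T)$. For smooth $\psi$, small $\eps$ and $|v-t|\le\ell$, Lemma~\ref{lem:conc} and a Taylor expansion at $\E X(v)$ give
\begin{equation}\label{eq:taylor}
\big\|\sqrt M\,\widetilde{\psi(X(v))}-\partial_2\psi(x^s(t),0,0)\,\eta_2(v)\big\|_2\le C\sqrt{\eps+\mu}.
\end{equation}
Taking $\psi=\hat f$, we find that on this window
\begin{equation}\label{eq:local}
\begin{aligned}
d\eta_1&=\eps^{-1/2}(A_{12}(t)\eta_2+e_1)dv+S_1d\hat w,\\
\sqrt\eps\,d\eta_2&=\eps^{-1/2}(A_{22}(t)\eta_2+e_2)dv+S_2d\hat w,
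\end{aligned}
\qquad \|e_1\|_2+\|e_2\|_2\le C\sqrt{\eps+\mu}.
\end{equation}
In the proofs below, $o(1)$ refers to the norm $\|\cdot\|_2$.

\begin{proof-of}{Theorem~\ref{thm:opt}(i)}
Take a smooth real function $\chi$ supported in $(-1,1)$ with $\int\chi^2=1$, and put
\[
\phi(v)=\phi_{t,\nu}(v)=\ell^{-1/2}\chi((v-t)/\ell)\,e^{-\jj\nu v/\eps}.
\]
Let $\phi^\dagger$ be the same function with $\chi'$ in place of $\chi$. Then $-\dot\phi=\jj\nu\phi/\eps-\phi^\dagger/\ell$.

Fix $t$ and $\nu$, and set $Y=\eps^{-1/2}\int\phi\eta_2\,dv$ and $W=\int\phi\,d\hat w$. Integrate \eqref{eq:local} against $\phi$. The terms containing $e_1$, $e_2$ and $\phi^\dagger$ are all $O((\eps+\mu)^{1/4})$, so
\[
\int\phi\,d\eta_1=A_{12}Y+S_1W+o(1),\qquad \jj\nu Y=A_{22}Y+S_2W+o(1).
\]
Moreover $\E WW^*\to\diag f(x^s(t))$. Hence the second moment matrix $\Sigma_\eps(t,\nu)$ of $\int\phi\,d\eta_1$ tends to $H_t(\jj\nu)H_t(\jj\nu)^*$. In contrast, the second moment matrix $\Sigma'_\eps(t)$ of $\int\phi\,d\cM$ does not depend on $\nu$, because $\cM$ has orthogonal increments.

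Let $e=\xi-\eta_1$, and extend $e$ and $b$ by zero outside $[0,T]$. For $\ell\le t\le T-\ell$,
\[
\int\phi\,d(\cM-\eta_1)=\frac{\jj\nu}\eps\int\phi e\,dv-\frac1\ell\int\phi^\dagger e\,dv-\int\phi b\,dv .
\]
Plancherel's theorem gives $\frac1{2\pi}\iint|\int\phi e\,dv|^2d\nu\,dt=\eps\int|e|^2dv$, and similarly for the other two integrals. Divide by $\nu$ and restrict to $|\nu|\ge\nu_0$. With $\|\cdot\|$ the norm of $L^2(dt\,d\mathbb P)$, \eqref{eq:bures} yields
\[
\Big(\int_\ell^{T-\ell}I_\eps(t)dt\Big)^{1/2}\le\Big(1+\frac{C\eps}{\nu_0\ell}\Big)\frac{\|e\|}{\sqrt\eps}+\frac{\sqrt\eps\,\|b\|}{\nu_0},\qquad
I_\eps(t)=\frac1{2\pi}\int_{|\nu|\ge\nu_0}d_B^2(\Sigma_\eps,\Sigma_\eps')\frac{d\nu}{\nu^2}.
\]
Let $\nu_0\to0$ so slowly that both fractions containing $\nu_0$ tend to zero.

By Fatou's lemma it remains to show that $\liminf I_\eps(t)\ge\kappa(t)$ for each $t\in(0,T)$. Consider a subsequence on which $I_\eps(t)$ has a finite limit. On it $\Sigma_\eps'(t)$ is bounded, so we may assume that $\Sigma'_\eps(t)\to\Sigma'$. By Fatou's lemma again, the limit is at least $\frac1{2\pi}\int d_B^2(H_tH_t^*,\Sigma')\nu^{-2}d\nu$. This integral diverges at $\nu=0$ unless $\Sigma'=B_rB_r^*$, and in that case it equals $\kappa(t)$.
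\end{proof-of}

\begin{proof-of}{Theorem~\ref{thm:opt}(ii)}
Fix $L'$, and take $\gamma$ and $w$ from Lemma~\ref{lem:noise}. Under the present hypothesis, the bound in that lemma is $\sqrt\eps\,(C\sqrt\gamma+o(1))$. Write $Y\approx Y'$ if $\limsup\int_0^T\|Y-Y'\|_2^2dt\le C\gamma$ with $C$ independent of $L'$. For processes bounded in $L^2$, it suffices to check the corresponding bound at each $t$. Let $\Phi$ be the transition matrix of $A_r$, let $\sigma^0$ be $\sigma$ at $\mu=0$, and let $\xi_k[w]$ be the solution of \eqref{eq:model} driven by $w$.

\emph{Step 1: the leading error is Gaussian.} Apply variation of constants to the second equation in \eqref{eq:local} on $[t-\ell,t]$. Then replace $S_2d\hat w=dm_2$ by $\sigma_2dw$, using integration by parts and Lemma~\ref{lem:noise}. This gives
\[
\eta_2\approx y,\qquad y(t)=\eps^{-1/2}\int_0^te^{A_{22}(t)(t-v)/\eps}\sigma_2^0(t)\,dw(v).
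\]
By \eqref{eq:taylor} with $\psi=u$, we have $\upsilon\approx-Ky$. Lemma~\ref{lem:noise} also gives
\[
\eps^{-1/2}\Big(m_1-\int_0^\cdot\sigma_1dw\Big)\approx\zeta:=\eps^{-1/2}m_1(L'\eps)-\eps^{-1/2}\int_0^{L'\eps}\sigma_1dw .
\]
Since $|\E y(v)y(v')^*|\le Ce^{-c|v-v'|/\eps}$, integrals of $y$ against bounded deterministic kernels are $o(1)$. Solving the difference of \eqref{eq:eta} and \eqref{eq:model} therefore gives
\begin{equation}\label{eq:step1}
\eps^{-1/2}(\eta_1-\xi_k[w])\approx Ky+\Phi(\cdot,0)\zeta .
\end{equation}

The first term of $\zeta$ is independent of $w$ and bounded in $L^4$. It is the terminal value of a martingale with jumps $O(\sqrt\mu)$. By Lemma~\ref{lem:conc}, $X(\eps\tau)\to\varphi_\tau(x^0)$, so the covariation of that martingale has a deterministic limit. By the martingale central limit theorem~\cite[Ch.~7]{EK}, the term converges to a centred Gaussian in law, and hence in quadratic Wasserstein distance. At a cost $o(1)$ we replace it by a Gaussian vector independent of $w$. Now $(w,\zeta)$ is jointly Gaussian.

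\emph{Step 2: rotation of the fast frequencies.} Let $U(\nu)$ be a step function with values in the unitary $N\times N$ matrices, equal to $I$ near zero and near infinity, with $U(-\nu)=\overline{U(\nu)}$. Define
\[
\kappa_U(t)=\frac1{2\pi}\int_\R\Big|K(\jj\nu I-A_{22})^{-1}\sigma_2^0-\sigma_1^0\frac{U(\nu)-I}{\jj\nu}\Big|_F^2d\nu .
\]
The integrand is $\nu^{-2}|F-\sigma_1^0U|_F^2$, where $F=\sigma_1^0+\jj\nu K(\jj\nu I-A_{22})^{-1}\sigma_2^0$. By \eqref{eq:lead}, $FF^*=H_tH_t^*$ and $\sigma_1^0\sigma_1^{0*}=B_rB_r^*$. For $U=I$ the integrand is at most $C/(1+\nu^2)$. Hence \eqref{eq:bures} and continuity in $\nu$ give $\inf_U\kappa_U(t)=\kappa(t)$. Both $\kappa_U$ and $\kappa$ are continuous in $t$. By compactness we can divide $[0,T]$ into intervals $[t_n,t_n+\varsigma)$ and choose functions $U_n$, all independent of $\eps$, so that $\kappa_{U_n}\le\kappa+\gamma$ on the $n$th interval.

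On that interval, let
\[
Z_p=\varsigma^{-1/2}\int_{t_n}^{t_n+\varsigma} e^{-\jj\nu_pv/\eps}dw(v),\qquad \nu_p=2\pi p\eps/\varsigma,\quad p\in\mathbb Z,
\]
be the Fourier coefficients of the noise. For $p>0$ they are independent circular Gaussian vectors. Replacing each $Z_p$ by $U_n(\nu_p)Z_p$ therefore defines another Wiener process $w'$. The zero modes are unchanged, so on the $n$th interval
\[
w'(t)-w(t)=\sqrt\eps\,(V(t)-V(t_n)),\qquad
V(t)=\sqrt{\eps/\varsigma}\sum_{p\ne0}\frac{U_n(\nu_p)-I}{\jj\nu_p}Z_pe^{\jj\nu_pt/\eps}.
\]
For $t$ in the interior of the interval, the kernel of $y(t)$ is exponentially close to its periodisation. Thus
\[
y(t)=\sqrt{\eps/\varsigma}\sum_p(\jj\nu_pI-A_{22}(t))^{-1}\sigma_2^0(t)Z_pe^{\jj\nu_pt/\eps}+o(1).
\]
Convergence of Riemann sums now gives $\E|Ky-\sigma_1^0V|^2\to\kappa_{U_n}(t)$.

By Parseval's identity, integrals of $V$ against bounded deterministic kernels are $O(\sqrt\eps)$. Integrate by parts in $\xi_k[w']-\xi_k[w]$ and use \eqref{eq:step1}. We obtain
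\begin{equation}\label{eq:step2}
\eps^{-1/2}(\eta_1-\xi_k[w'])\approx Ky-\sigma_1^0V+\sum_l\phi_l(\cdot)\zeta_l .
\end{equation}
Here the finitely many scalars $\zeta_l$ are the components of $\zeta$ and of the vectors $V(t_n)$. The functions $\phi_l$ are bounded, deterministic and independent of $\eps$.

\emph{Step 3: removal of the last sum.} The $\zeta_l$ are bounded in $L^2$ and jointly Gaussian with $w'$. Their definitions give $\E[w(t)\zeta_l]=O(\sqrt\eps)$ uniformly in $t$. The same then holds for $w'$ and for $\xi_k[w']$.

Since $\sigma_1^0$ has full row rank, every $C^1$ function vanishing at zero has the form $\int_0^t\Phi(t,v)\sigma_1^0(v)\psi(v)dv$. Choose continuous $\psi_l$ so that the corresponding functions $\check\phi_l$ are close enough to $\phi_l$ in $L^2(0,T)$ that $\sum\check\phi_l\zeta_l\approx\sum\phi_l\zeta_l$. Put $\zeta_l'=\int_0^T\psi_l^*dw'$. On the Gaussian Hilbert space spanned by $w'$ and the $\zeta_l$, the operator
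\[
\mathcal AY=\sum_l\big(\E[Y\zeta_l']\,\zeta_l-\E[Y\zeta_l]\,\zeta_l'\big)
\]
is skew-adjoint and bounded uniformly in $\eps$. Hence $w''(t)=e^{\sqrt\eps\mathcal A}w'(t)$, taken componentwise, defines a Wiener process. By linearity,
\[
\xi_k[w''](t)=e^{\sqrt\eps\mathcal A}\xi_k[w'](t)=\xi_k[w'](t)+\sqrt\eps\sum_l\check\phi_l(t)\zeta_l+o(\sqrt\eps).
\]
Together with \eqref{eq:step2}, this gives
\[
\limsup\Big(\eps^{-1}\int_0^T\E|\xi_k[w'']-\eta_1|^2dt\Big)^{1/2}\le\Big(\int_0^T(\kappa+\gamma)dt\Big)^{1/2}+C\sqrt\gamma .
\]
Let $L'\to\infty$ and choose the couplings diagonally. The reverse inequality is part (i).
\end{proof-of}

We can now return to the setting of~\cite{SA}.

\begin{cor}\label{cor:lna}
Assume (A1)--(A4). If \eqref{eq:lna} and \eqref{eq:red} are driven by the same Wiener process, then \eqref{eq:SA} holds with the suprema taken over all of $\cI$. Moreover, Theorem~\ref{thm:opt} holds with $\eta_1^\infty$ in place of $\eta_1$ and \eqref{eq:red} in place of \eqref{eq:model}, with no condition on $M$.
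\end{cor}
\begin{proof}
Take $k=1$, fix $\eps$ and $T$, and let $M\to\infty$. By Lemma~\ref{lem:rob}, $|x-\bar x|\le C\eps$. This gives the deterministic bound, and shows that the limit theorems of Section~\ref{ss:lna} apply to the frozen chain.

The process $\sqrt\Omega(X_1-x_1)$ is tight. It differs by a deterministic function from $\eta_1$, which is bounded in $L^4$. That function is therefore bounded, and by uniform integrability it tends to zero pointwise. So $\eta_1$ converges to $\eta_1^\infty$ in law at each time, jointly with $\hat w$. It also converges in the quadratic Wasserstein distance over $L^2(0,T)$.

By Lemma~\ref{lem:conc}, the integrand of $m_1$ differs from $S_1-K(v)S_2$ by $O(\sqrt\mu+\eps+e^{-c_0v/\eps})$ in $L^2$. For $\mu\le\eps$, \eqref{eq:eta} and Lemma~\ref{lem:lin} thus give
\[
\Big\|\eta_1(t)-\int_0^t\Phi(t,v)(S_1-KS_2)\,d\hat w\Big\|_2\le C\sqrt\eps,
\]
with $C$ independent of $T$. By Fatou's lemma this bound passes to the limit. In the limiting integral, (A3) allows us to replace $\hat f(x,\eps,0)^{1/2}$ by $f(x^s)^{1/2}$, with an error $O(\eps+e^{-c_0v/\eps})$ in the integrand. This proves the first claim.

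For the second claim, choose $M=M(\eps)\ge1/\eps$ so large that the Wasserstein distance above is at most $\eps$. Then glue the couplings and apply Theorem~\ref{thm:opt}.
\end{proof}

\section{Examples}\label{s:ex}
\subsection{Sharpness of the Mean Square Rate}
Let $p=k+1$. Consider a fast species $\mathsf Y$, a slow species $\mathsf Z$ and the reactions
\[
\emptyset\to\mathsf Y,\qquad \mathsf Y\to\emptyset,\qquad p\mathsf Y\to p\mathsf Y+\mathsf Z,\qquad
\hat f=\big(1,\ x_2,\ x_2(x_2-\mu)\cdots(x_2-k\mu)\big).
\]
Take $n(0)=0$ and $\cI=[0,1]$. Assumptions (A1)--(A4) hold with $h=1$. Here $H_tH_t^*=1+2p^2/(1+\nu^2)$, so $\kappa>0$.

Put $y_t=1-e^{-t/\eps}$. For $s<t$, the counts $n_2(s)$ and $n_2(t)$ are Poisson with means $My_s$ and $My_t$. They share a Poisson component of mean $My_se^{-(t-s)/\eps}$. Their joint factorial moments give
\[
\operatorname{cov}\big(\hat f_3(X(s)),\hat f_3(X(t))\big)=\sum_{l=1}^p\binom pl^2l!\,\mu^l\,y_s^py_t^{p-l}e^{-l(t-s)/\eps}.
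\]
Given the fast path, $n_1(1)$ is Poisson with mean $\Omega\int_0^1\hat f_3\,dt$. Hence
\[
\E\eta_1(1)^2=1+2\sum_{l=1}^{p}\binom pl^2(l-1)!\,\mu^{l-1}+O(\eps).
\]
The polynomial on the right has degree exactly $k$ in $\mu$. Since $G$ and $D$ do not depend on $x_1$, the variance $\E\xi_k(1)^2$ is a polynomial of degree less than $k$. Every coupling therefore satisfies $\|\xi_k(1)-\eta_1(1)\|_2\ge c\mu^k-C\eps$. Combining this with Theorem~\ref{thm:opt}(i), we obtain, for small $\eps$ and under \eqref{eq:cond},
\[
\sup_{t\le1}\E|\xi_k-\eta_1|^2\ge c\,(\eps+M^{-2k}).
\]

\subsection{Necessity of the Logarithmic Condition}
Let $M$ be an even integer, and consider
\[
\mathsf Y\to2\mathsf Y,\qquad\mathsf Y\to\emptyset,\qquad\mathsf Y\to\mathsf Y+\mathsf Z,\qquad\mathsf Z\to\emptyset,\qquad
\hat f=\big(2x_2(1-x_2),\ x_2,\ x_2,\ x_1\big).
\]
Start at the steady state $x^0=(\frac12,\frac12)$. Then $0\le X_2\le1$ and $A_{22}=A_r=-1$, and (A1)--(A4) hold with $\cI=[0,\infty)$.

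While $n_2\ge1$, it changes at rate at least $1/\eps$, and each change is a decrease with probability at least $1/3$. A run of $M$ decreases reaches the absorbing value $0$. The mean extinction time is therefore at most $\eps M3^M$.

Let $\eps\to0$ and $M\to\infty$, with $T\ge1$ and $M\le\frac12\log(T/\eps)$. Then the mean extinction time is $o(T)$, so $\E X_2\to0$ uniformly on $[cT,T]$ for every $c>0$. Consequently
\[
\E X_1(T)=e^{-T}X_1(0)+\int_0^Te^{-(T-t)}\E X_2(t)\,dt\le\frac1{2e}+o(1),
\]
whereas $z_k(T)\to\frac12$. Thus \eqref{eq:cond} cannot in general be weakened, apart from the value of $C_0$.

\section{Conclusion}
Under (A1)--(A4), the reduced LNA approximates the CME directly once the copy number of the fast species exceeds a multiple of $\log((2+T)/\eps)$. Corrections to its coefficients reduce the finite copy number error to any prescribed power of $1/M$. What remains is an error of order at most $\eps$. On a fixed horizon its optimal time-integrated constant is $\int\kappa\,dt$, and no model with drift $o(\eps^{-1/2})$ improves on it.

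The results do not cover bounded $M$, or propensities that vanish on the slow trajectory. For oscillating slow dynamics they apply only on bounded intervals. The couplings need not be causal, so they compare laws of trajectories and do not provide a filter for an observed path.

\appendices
\section{Technical Lemmas for the Proof of Theorem~\ref{thm:main}}
\begin{lem}\label{lem:lin}
Let $A(t)=A_r(t)+O(\mu)$ be deterministic, with $\mu$ small. If $y(t)=\int_s^tAy\,dv+e(t)$ on a subinterval $[s,s']$ of $\cI$, then $\sup_t\|y(t)\|_p\le C(\|e(s)\|_p+[e]_p)$ for $p\ge1$.
\end{lem}
\begin{proof}
By (A2), the transition matrix of $A_r$ is bounded by $Ce^{-c(t-v)}$. By Gronwall's lemma, so is the transition matrix $\Phi_A$ of $A$, with a smaller $c$. Variation of constants gives
\[
y(t)=\Phi_A(t,s)e(t)-\int_s^t\Phi_A(t,v)A(v)\big(e(t)-e(v)\big)dv .
\]
It remains to use $\|e(t)-e(v)\|_p\le(1+t-v)[e]_p$.
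\end{proof}

The other lemmas of this appendix use the notation of Section~\ref{ss:loc}, with $\eps$ and $\mu$ small.

\begin{lem}\label{lem:rob}
Let $Y$ be an absolutely continuous path in the $2\theta$-tube on $[s,s']$, and suppose that $|\dot Y_1-g_1(Y)|+|\eps\dot Y_2-g_2(Y)|\le\delta\le1$. Then $|Y(t)-\bar x(t)|\le C(|Y(s)-\bar x(s)|+\delta+\eps)$ on $[s,s']$.
\end{lem}
\begin{proof}
By \eqref{eq:coh}, $\frac d{dt}(Y_1+\eps u_0(Y))=g_1(Y_1,h(Y_1))+O(\delta+\eps)$. So $y_1=Y_1-z$ solves the equation of Lemma~\ref{lem:lin} with $A=A_r$, $e(s)=y_1(s)$ and $[e]_2\le C(\delta+\eps)+C_1\theta\sup|y_1|$. This gives the bound for $y_1$.

The function $\check g$ from the proof of Lemma~\ref{lem:aver} vanishes at $e=0$. Hence $|\check g(z(t),e)-\check g(x_1^0,e)|\le Ct|e|$, and
\[
|\eps\dot{\bar x}_2-g_2(\bar x)|\le C(\eps+te^{-c_0t/\eps})\le C\eps .
\]
Put $y_2=Y_2-\bar x_2$ and $V=(y_2^*Py_2)^{1/2}$. By \eqref{eq:tube} and the mean value formula,
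\[
\eps\dot V\le(C1_{\{t<L\eps\}}-c)V+C(|y_1|+\delta+\eps)\quad\text{almost everywhere}.
\]
Integrating this inequality gives the bound for $y_2$.
\end{proof}

\begin{lem}\label{lem:exit}
For each $\vartheta\in(0,\theta]$ there are $\vartheta'\in(0,\vartheta)$ and $c>0$ with the following property. The chain started at any time $s\le T$ from a state in the $\vartheta'$-tube leaves the $\vartheta$-tube by time $T$ with probability at most $C(T/\eps)e^{-cM}$.
\end{lem}
\begin{proof}
Let $e=\Omega^{-1/2}(\hat w-\hat w(s))$, and let $\bar e$ be its linear interpolation at the times $s+n\eps$. Fix a small $\delta>0$. The compensator of each $\cN_i$ increases by at most $CM$ between consecutive grid times. By Bernstein's martingale inequality and a union bound, the oscillation of $e$ on every grid interval meeting $[s,T]$ is at most $\delta\eps$, outside an event of probability $C(T/\eps)e^{-c\delta^2M}$.

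Outside that event, $|\dot{\bar e}|\le\delta$ and $|e-\bar e|\le\delta\eps$. The path
\[
Y=X-\big(S_1(e-\bar e),\ \eps^{-1}S_2(e-\bar e)\big)
\]
is absolutely continuous and lies within $C\delta$ of $X$. Up to the exit of $X$ from the $\vartheta$-tube, it satisfies the hypotheses of Lemma~\ref{lem:rob} with defect $C(\delta+\eps+\mu)$. Hence $|X-\bar x|\le C(\vartheta'+\delta+\eps+\mu)$ up to and including the earlier of $T$ and the exit time. If $\vartheta'$ and $\delta$ are small, this is less than $\vartheta$, so no exit occurs.
\end{proof}

\begin{lem}\label{lem:lip}
Assume \eqref{eq:cond}. Let $y,y'$ be states in the $\theta'$-tube at time $s$. The chains $X,X'$ started from them can be coupled so that, for $s\le t\le\min(s+2,T)$,
\[
\E|X(t)-X'(t)|\le C\big(1+\eps^{-1}e^{-c(t-s)/\eps}\big)\big(|y_1-y_1'|+\eps|y_2-y_2'|\big).
\]
\end{lem}
\begin{proof}
We may assume that $y\ne y'$. Let $d=n-n'$, so that $d_2$ lies in the lattice $\mathbb L=S_2\mathbb Z^R$. Let $\tau$ be the first exit of either chain from the $\theta$-tube. Reaction $i$ fires in both chains at rate $\min(\lambda_i,\lambda_i')-\chi$. It fires in the first alone at rate $(\lambda_i-\lambda_i')^++\chi$, and in the second alone at rate $(\lambda_i'-\lambda_i)^++\chi$. The rate $\chi\ge0$ is chosen below. Let $\cG$ be the generator of this coupling, and let $\cG_0$ be the generator with $\chi=0$.

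Before $\tau$, the mean value formula gives $\lambda-\lambda'=F_1d_1+\eps^{-1}F_2d_2$, where $F_l$ is an average of $\partial_l\hat f$ over points of the tube. Under $\cG_0$, therefore, $d$ jumps at total rate at most $C(|d_1|+|d_2|/\eps)$. Let $V(t,d_2)=(d_2^*P(t)d_2)^{1/2}$. For $d_2\neq0$, concavity of the square root gives
\[
V(d_2+e)-V(d_2)\le\frac{2d_2^*Pe+e^*Pe}{2V(d_2)}.
\]
With \eqref{eq:tube}, this yields $\cG_0V\le\eps^{-1}(C-c|d_2|)+C|d_1|$ for $t\ge L\eps$. So there is a finite set $\cK\subset\mathbb L\setminus\{0\}$ such that
\begin{equation}\label{eq:far}
\cG_0V\le-c|d_2|/\eps+C|d_1|\qquad\text{if }d_2\notin\cK\cup\{0\}\text{ and }t\ge L\eps .
\end{equation}
Enlarge $\cK$ so that $\cK\cup\{0\}$ is connected by the steps $\pm S_{2i}$.

We next modify $V$ to obtain contraction on $\cK$ as well. Consider the random walk that makes each step $\pm S_{2i}$ at rate one, and denote its generator by $\Delta$. Let $\varsigma$ be the first time it is outside $\cK$, and let $Y$ be its position at that time. For a constant $b>0$, define
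\[
W(t,d_2)=\E_{d_2}\big[\varsigma+(V(t,Y)+b)1_{\{Y\ne0\}}\big].
\]
Then $W(t,0)=0$, $W=V+b$ outside $\cK\cup\{0\}$, and $\Delta W=-1$ on $\cK$. Since $\mathbb P_{d_2}(Y\ne0)<1$ on the finite set $\cK$, we can fix $b$ so that $W\le V+b$ everywhere. Moreover $c|d_2|\le W\le C|d_2|$ and $|\partial_tW|\le C|d_2|$, and $W$ changes by at most $C$ in one step.

Take $\chi=\chi_0/\eps$ when $d_2\in\cK$ and $L\eps\le t<\tau$, and take $\chi=0$ otherwise. For any fixed $\chi_0$ this is allowed when $M$ is large, because the propensities there are at least $cM/\eps$. For $L\eps\le t<\tau$ there are three cases.
\begin{itemize}
\item If $d_2=0$, then $\cG W\le C|d_1|$.
\item If $d_2\in\cK$, then $\cG W=\cG_0W-\chi\le C|d_1|+(C-\chi_0)/\eps$.
\item Otherwise $\cG W\le\cG_0V$, since $W\le V+b$ with equality at $d_2$, and \eqref{eq:far} applies.
\end{itemize}
Fix $\chi_0$ large. Using the bound on the total jump rate for $t<L\eps$, we find that at all times before $\tau$,
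\[
(\partial_t+\cG)W\le\eps^{-1}(C1_{\{t<L\eps\}}-c)W+C|d_1|,\qquad \cG|d_1|\le C(|d_1|+W/\eps).
\]

Put $\alpha_1(t)=\E[|d_1|;t<\tau]$, $\alpha_2(t)=\eps^{-1}\E[W;t<\tau]$ and $d^0=|d_1(s)|+|d_2(s)|\ge1$. Dynkin's formula, with an integrating factor for $W$, gives
\[
\alpha_1(t)\le d^0+C\int_s^t(\alpha_1+\alpha_2)dv,\qquad
\alpha_2(t)\le\frac C\eps\Big(e^{-c(t-s)/\eps}d^0+\int_s^te^{-c(t-v)/\eps}\alpha_1(v)dv\Big).
\]
The second inequality implies $\int_s^t\alpha_2\,dv\le Cd^0+C\int_s^t\alpha_1\,dv$. Gronwall's lemma then gives $\alpha_1\le Cd^0$, and so $\alpha_2\le C(1+\eps^{-1}e^{-c(t-s)/\eps})d^0$. Finally,
\[
\E|X(t)-X'(t)|\le C(\alpha_1+\alpha_2)/\Omega+C\,\mathbb P(\tau\le T).
\]
The last probability is at most $Cd^0/\Omega$, and $d^0/\Omega=|y_1-y_1'|+\eps|y_2-y_2'|$.
\end{proof}

\section{Coupling of a Martingale with a Wiener Process}
We use the following superposition principle.

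\begin{prop}[{\cite[Theorem~8.2.1]{AGS}}]\label{prop:sup}
Let $(\pi_s)_{0\le s\le T}$ be a weakly continuous family of probability measures on a Euclidean space. Suppose that $\partial_s\pi_s+\nabla\cdot(v_s\pi_s)=0$ in the sense of distributions, for a Borel field $v$ with $\int_0^T\!\int|v_s|^2d\pi_s\,ds<\infty$. Then there is a random absolutely continuous curve $\Gamma$ such that $\dot\Gamma_s=v_s(\Gamma_s)$ for almost every $s$, and $\Gamma_s$ has law $\pi_s$ for every $s$.
\end{prop}

\begin{lem}\label{lem:coup}
Let $T$ and $J$ be positive integers, and let $\ell_l=2^{l-J}$ for $0\le l\le J$. Let $m=\sum_i\int_0^\cdot b_i(d\cN_i-\lambda_ids)$ be a finite sum on $[0,T]$, where the counting processes $\cN_i$ have bounded intensities $\lambda_i$ and no common jumps. Suppose that the $b_i\in\R^N$ are predictable and that
\[
|b_i|\le\delta\le\sqrt{\ell_0},\qquad |\dot Q|\le\tfrac1{12},\qquad\text{where } Q(t)=\int_0^t\Big(\sum_i\lambda_ib_ib_i^*-I\Big)ds .
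\]
Put $\omega(\ell)=\sup_{|t-s|\le\ell}\|Q(t)-Q(s)\|_2$, and let $\zeta$ be a random vector measurable at time $0$. Then there is a Wiener process $w$, independent of $\zeta$, such that
\[
[m-w]_2\le C\mathcal E,\qquad \mathcal E=\sqrt{\ell_0}+\sum_{l=0}^J\Big(\delta+\frac{\omega(\ell_l)}{\sqrt{\ell_l}}\Big),
\]
where $C$ depends only on $N$.
\end{lem}
\begin{proof}
In Steps 1 and 2 we take $T=1$ and omit $\zeta$.

\emph{Step 1: an interpolation.} Let $t_n=n\ell_0$ for $1\le n\le2^J$. Define vectors in $\R^{2^J}$ by
\[
p_0(s)_n=1_{\{t_n>s\}},\qquad p_l(s)=\frac1{\ell_l}\int_s^{s+\ell_l}p_0\,dv\quad(1\le l\le J),\qquad p_{J+1}=0 .
\]
Put $q_l=p_l-p_{l+1}$ and $\Pi_l=p_lp_l^*-p_{l+1}p_{l+1}^*$. With $Q=0$ at negative times, let
\[
R_l(s)=Q(s)-\frac1{\ell_l}\int_{s-\ell_l}^sQ\,dv,\qquad\text{so that}\quad |R_l|\le\frac{\ell_l}{24},\quad \|R_l\|_2\le\omega(\ell_l).
\]
Define
\[
\Sigma^0_s=\Big(\ell_0I+\int_s^1p_0p_0^*\,dv\Big)\otimes I,\qquad \Sigma_s=\Sigma_s^0-\sum_{l=1}^J\Pi_l(s)\otimes R_l(s).
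\]

We check that $\Sigma_s\succeq\frac12\Sigma_s^0$. For $y=(y_n)$ with $y_n\in\R^N$, put $V(v)=\sum_np_0(v)_ny_n$ and $V_l=\sum_np_l(s)_ny_n$. Then $y^*\Sigma_s^0y=\ell_0|y|^2+\int_s^1|V|^2dv$. For $1\le l\le J$, the Cauchy--Schwarz inequality gives
\[
\ell_l|V_l|^2\le2\int_0^{\ell_l}(v/\ell_l)^{1/2}|V(s+v)|^2dv .
\]
Summing a geometric series, we get $\sum_{l=1}^J\ell_l|V_l|^2\le7\int_s^1|V|^2dv$. Hence
\[
|y^*(\Sigma_s-\Sigma_s^0)y|\le\sum_{l=1}^J\frac{\ell_l}{24}\big(|V_l|^2+|V_{l+1}|^2\big)\le\frac12\int_s^1|V|^2dv,
\]
as required.

For $1\le l\le J$ we also have $|V_l|^2\le\ell_l^{-1}\int_s^1|V|^2dv$. The value $V_0=V(s)$ differs from the average of $V$ over $[s,s+\ell_0]$ by at most $\max_n|y_n|$. Thus $|V_l|^2\le4\ell_l^{-1}y^*\Sigma_sy$ for all $0\le l\le J$. By duality,
\begin{equation}\label{eq:cm}
|\Sigma_s^{-1/2}(p\otimes b)|\le2|b|\,\ell_l^{-1/2}\qquad\text{for } p\in\{p_l,p_{l+1}\},\ b\in\R^N.
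\end{equation}

Let $Z$ be an independent standard Gaussian vector, and set
\[
F_s=\big(m(\min(t_n,s))\big)_n+\Sigma_s^{1/2}Z .
\]
Then $F_1=(m(t_n)+\sqrt{\ell_0}Z_n)_n$. The vector $F_0$ has the law of $(w(t_n)+\sqrt{\ell_0}Z_n)_n$, where $w$ is a Wiener process independent of $Z$.

\emph{Step 2: its velocity.} Let $\phi\in C_c^\infty$, and write $\E_Z$ for integration over $Z$ alone. The process $\Sigma_s$ is adapted and Lipschitz. It\^o's formula for the Gaussian average of $\phi$ gives
\begin{equation}\label{eq:ito}
\frac d{ds}\E\phi(F_s)=\frac12\E\tr\big(\Theta_s\nabla^2\phi(F_s)\big)+\E\sum_i\lambda_i\,\mathcal R(p_0\otimes b_i).
\end{equation}
Here $\mathcal R(y)=\E_Z[\phi(F_s+y)-\phi(F_s)-y^*\nabla\phi(F_s)-\frac12y^*\nabla^2\phi(F_s)y]$. Since $\sum_{l=0}^J\Pi_l=p_0p_0^*$,
\[
\Theta_s=\dot\Sigma_s+p_0p_0^*\otimes(I+\dot Q)
=\Pi_0\otimes\dot Q+\sum_{l=1}^J\Big(\Pi_l\otimes\frac{Q(s)-Q(s-\ell_l)}{\ell_l}-\dot\Pi_l\otimes R_l\Big).
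\]
We claim that the right side of \eqref{eq:ito} equals $\E[Y_s^*\nabla\phi(F_s)]$, for a random vector $Y_s$ that does not depend on $\phi$ and whose blocks satisfy
\begin{equation}\label{eq:vel}
\int_0^1\|Y_{s,n}\|_2\,ds\le C\mathcal E .
\end{equation}

Say that $q(s)$ has \emph{scale} $l$ if $|q(s)_n|\le1_{\{s<t_n\le s+2\ell_l\}}$. In that case $\int_0^1|q(s)_n|ds\le2\ell_l$. The vector $q_l$ has scale $l$, and so do $\ell_l\dot p_l$ and $\ell_l\dot p_{l+1}$ for $l\ge1$. Also, $\Pi_l$ is the symmetric part of $q_l(p_l+p_{l+1})^*$. Thus $\Theta_s$ is the symmetric part of a sum with at most four terms $qp^*\otimes H$ for each $l$. In each term, $q$ has scale $l$, $p\in\{p_l,p_{l+1}\}$, and $H$ is symmetric. For $l\ge1$ we have $\|H\|_2\le2\omega(\ell_l)/\ell_l$, and for $l=0$ we have $|H|\le1$. Gaussian integration by parts gives
\[
\E_Z\tr\big((qp^*\otimes H)\nabla^2\phi(F_s)\big)=\E_Z\big[\nabla\phi(F_s)^*(qp^*\otimes H)\Sigma_s^{-1/2}Z\big].
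\]
By \eqref{eq:cm}, the $n$th block of $(qp^*\otimes H)\Sigma_s^{-1/2}Z$ has $L^2$ norm at most $C|q(s)_n|\,\|H\|_2\,\ell_l^{-1/2}$. These terms contribute at most $C(\sqrt{\ell_0}+\sum_l\omega(\ell_l)/\sqrt{\ell_l})$ to \eqref{eq:vel}.

For the jump terms, telescope over the scales:
\[
\mathcal R(p_0\otimes b)=\sum_{l=0}^J\int_0^1(q_l\otimes b)^*\,\nabla\mathcal R\big((p_{l+1}+\tau q_l)\otimes b\big)d\tau .
\]
Let $y=(p_{l+1}+\tau q_l)\otimes b$. By \eqref{eq:cm}, $\varsigma:=|\Sigma_s^{-1/2}y|\le2|b|\ell_l^{-1/2}\le2$. With $W=y^*\Sigma_s^{-1/2}Z$, a Gaussian change of variables gives
\[
\nabla\mathcal R(y)=\E_Z\big[(e^{W-\varsigma^2/2}-1-W)\nabla\phi(F_s)\big].
\]
The weight in this formula has second moment $e^{\varsigma^2}-1-\varsigma^2\le C\varsigma^4$. So the contribution of scale $l$ to $Y_{s,n}$ has conditional $L^2$ norm at most
\[
C|q_l(s)_n|\,\ell_l^{-1}\sum_i\lambda_i|b_i|^3\le C|q_l(s)_n|\,\delta/\ell_l .
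\]
Its integral over $s$ is at most $C\delta$. This proves \eqref{eq:vel}. The same estimates show that $\sup_s\|Y_s\|_2<\infty$.

\emph{Step 3: the coupling.} For general $T$, carry out the construction on each interval $[\iota,\iota+1]$, $0\le\iota<T$, using the increments of $m$ and $Q$ from time $\iota$ and an independent copy of $Z$. Keep the resulting vector at its initial value for $s\le\iota$ and at its final value for $s\ge\iota+1$. Let $F_s$ now consist of $\zeta$ and all these vectors.

During $[\iota,\iota+1]$, the other components are functions of the history up to time $\iota$ and of independent Gaussian vectors. Step 2 therefore applies with those components as parameters. The velocity $Y_s$ vanishes outside the current component, and every block satisfies $\int_0^T\|Y_{s,n}\|_2\,ds\le C\mathcal E$.

Apply Proposition~\ref{prop:sup} to the laws of $F_s$, with $v_s(F_s)=\E[Y_s|F_s]$. By the inequalities of Minkowski and Jensen, every block of $\Gamma_T-\Gamma_0$ has $L^2$ norm at most $C\mathcal E$. The component $\zeta$ does not move. Realise $\Gamma$ so that $\Gamma_T=F_T$, and then sample $w$ from its conditional law given $\Gamma_0$. Under the law of $F_0$, the vector $\zeta$ is independent of the other components, so it is independent of $w$. Removing the terms $\sqrt{\ell_0}Z_n$ costs $C\sqrt{\ell_0}$, and so does passing from grid times to arbitrary times. An interval of length at most one is covered by two of the unit intervals, and the lemma follows.
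\end{proof}

\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{BBL} A.~D. Barbour, G.~Brightwell, and M.~Luczak. Long-term concentration of measure and cut-off. arXiv:1902.00822, 2019.
\bibitem{BLX} A.~D. Barbour, M.~J. Luczak, and A.~Xia. Multivariate approximation in total variation, I: equilibrium distributions of Markov jump processes. arXiv:1512.07400, 2015.
\bibitem{BJL} R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo Math}, 37:165--191, 2019.
\bibitem{Bonis} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. arXiv:1905.13615, 2019.
\bibitem{ES23} J.~Eilertsen and W.~Stroberg. On the reduction of stochastic chemical reaction networks. arXiv:2305.13348, 2023.
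\bibitem{ES26} J.~Eilertsen and W.~Stroberg. Timescale disparity and the reduction of the chemical master equation: A geometric approach via the linear noise approximation. arXiv:2608.00154, 2026.
\bibitem{EP} T.~Enger and P.~Pfaffelhuber. A unified framework for limit results in chemical reaction networks on multiple time-scales. arXiv:2111.15396, 2021.
\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GNS} R.~M. Gray, D.~L. Neuhoff, and P.~C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann Probab}, 3:315--328, 1975.
\bibitem{Grima} R.~Grima. An effective rate equation approach to reaction kinetics in small volumes. \emph{J Chem Phys}, 133:035101, 2010.
\bibitem{HD16} N.~Herath and D.~Del~Vecchio. Model order reduction for Linear Noise Approximation using time-scale separation (extended version). arXiv:1604.05378, 2016.
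\bibitem{HD18} N.~Herath and D.~Del~Vecchio. Reduced linear noise approximation for biochemical reaction networks with time-scale separation: The stochastic tQSSA$^+$. \emph{J Chem Phys}, 148:094108, 2018.
\bibitem{KKP} H.-W. Kang, T.~G. Kurtz, and L.~Popovic. Central limit theorems and diffusion approximations for multiscale Markov chain models. \emph{Ann Appl Probab}, 24(2):721--759, 2014.
\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z Wahrsch Verw Gebiete}, 32:111--131, 1975.
\bibitem{K78} T.~G. Kurtz. Strong approximation theorems for density dependent Markov chains. \emph{Stochastic Process Appl}, 6:223--240, 1978.
\bibitem{LNP} M.~Ledoux, I.~Nourdin, and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom Funct Anal}, 25:256--306, 2015.
\bibitem{Pro} A.~Prodhomme. Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. \emph{Stochastic Process Appl}, 160, 2023.
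\bibitem{SA} A.~Sootla and J.~Anderson. Structured projection-based model reduction with application to stochastic biochemical networks. arXiv:1510.05784, 2015.
\bibitem{TGS} P.~Thomas, R.~Grima, and A.~V. Straube. Rigorous elimination of fast stochastic variables from the linear noise approximation using projection operators. \emph{Phys Rev E}, 86:041110, 2012.
\end{thebibliography}
\end{document}
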